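\documentclass{amsart}
\usepackage[margin=28truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hh}{\widetilde{h}}
\newcommand{\FF}{\widetilde{F}}

\title[A Short Proof for Smoothing Gradient Algorithms]
{A Short Proof of the Convergence Rates of Continuous- and
Discrete-Time Smoothing Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper revisits the bounds of Toyoda, Nishioka, and Tanaka on the
objective value along the smoothing gradient flow and the smoothing gradient
method. Their proofs estimate the variation of a time-weighted Lyapunov
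function. Here the terminal time is fixed first, and the terminal error is
inserted as a constant into a linear inequality for the squared distance to an
optimal solution. One integration or one summation then gives each bound, with
the original constants, for strongly and non-strongly convex objective
functions alike. The argument adapts the classical analysis of the gradient
method for a fixed function.
\end{abstract}
\maketitle

\section{Introduction}
A smoothing algorithm minimizes a non-differentiable function by following the
gradient of a smooth approximation. A fixed smoothing parameter yields a
prescribed accuracy (see, e.g., Section~10.8 of \cite{Be17}), whereas exact
convergence is sought by letting the parameter vanish \cite{Ch12,Bi20}.

For an arbitrary non-increasing parameter, Toyoda, Nishioka, and Tanaka
\cite{To23} bound the objective value along the smoothing gradient flow and
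along its forward Euler discretization. These two bounds, Theorems~2 and~3 of
\cite{To23}, form the main result of that paper, and they are proved by
extending the Lyapunov functions of \cite{Wi18}. More recently, the rate
$\mathcal{O}(1/t)$ has been obtained for the flow of a smoothed supremum
function with an integrable parameter (Appendix~A.4 of \cite{Ad26}). No other
proof of the two bounds in full generality is known to the present author.

For a fixed objective function, an older argument is available: the distance
to an optimal solution is estimated, and the descent property is used to
replace each function value by the last one. It appears in Proposition~21 of
\cite{Pe09}, where it is credited to Br\'ezis, and in Theorem~3.1 of
\cite{Be09}. The version closest to this paper, which includes strong
convexity, is Theorem~2.4 of \cite{Ch26}. Under smoothing, the original
objective value need not decrease, but the smoothed value plus its error bound
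does. This quantity is used in \cite{Bi20} and inside the Lyapunov functions
of \cite{To23}; descent along a decreasing family of functions is also central
to the diagonal method of \cite{Ga16}.

The ingredients of this paper are therefore known, and its contribution is the
simplification obtained by combining them:
\begin{enumerate}
\item Each bound of \cite{To23} is derived from one descent estimate and one
      distance estimate. The weighted Lyapunov functions and the calculation
      of their variation are removed.
\item The distance estimate in discrete time is exactly the forward Euler form
      of that in continuous time, which explains the common shape of the two
      bounds.
\end{enumerate}
A closing example, independent of the proofs, shows that the assumption on the
dependence of the approximation on its parameter cannot be omitted.

\section{Notations}
\begin{itemize}
\item A differentiable function $\phi$ is $L$-smooth if $\nabla\phi$ is
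      $L$-Lipschitz continuous, and $\sigma$-strongly convex if
      $\phi-(\sigma/2)\|\cdot\|_2^2$ is convex; $\sigma=0$ is allowed. These
      properties are used through the standard inequalities
      \begin{equation}\label{eq:basic}
      \frac{\sigma}{2}\|y-x\|_2^2
      \leq \phi(y)-\phi(x)-\nabla\phi(x)^\top(y-x)
      \leq \frac{L}{2}\|y-x\|_2^2 .
      \end{equation}
\item An empty product equals $1$.
\end{itemize}

\section{Problem Formulation}
The setting is that of \cite{To23}, whose two definitions are recalled first.
\begin{definition}\label{def:smooth}
Let $h:\R^n\to\R$ be convex and $\alpha,\beta>0$. A function $\hh$ is a
$(1/\mu)$-smooth approximation of $h$ with parameters $(\alpha,\beta)$ if, for
every $\mu>0$, the function $\hh(\cdot,\mu)$ is convex and
$(\alpha/\mu)$-smooth, and
\[
\hh(x,\mu)\leq h(x)\leq\hh(x,\mu)+\beta\mu\qquad(x\in\R^n).
\]
\end{definition}
\begin{definition}\label{def:lip}
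Such an approximation is called Lipschitz continuous if
$-\beta\leq\nabla_\mu\hh(x,\mu)\leq0$ for all $x\in\R^n$ and $\mu>0$.
\end{definition}

The problem under consideration is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ F(x):=f(x)+h(x),
\end{equation}
with the following assumptions:
\begin{itemize}
\item $f$ is $\sigma$-strongly convex and $L$-smooth, where
      $0\leq\sigma\leq L$.
\item $h$ is convex, and $\hh$ satisfies Definitions~\ref{def:smooth}
      and~\ref{def:lip}.
\item The minimum is attained at a point $x^*$.
\end{itemize}
\begin{remark}
Definition~\ref{def:lip} is not repeated in the list of assumptions in
\cite{To23}, but both proofs there invoke it. Example~\ref{ex:circle} shows
that both bounds are false without it.
\end{remark}

Put $\FF(x,\mu):=f(x)+\hh(x,\mu)$. For a continuous non-increasing function
$\mu(t)>0$, the continuous-time system is
\begin{equation}\label{eq:flow}
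\dot x(t)=-\nabla_x\FF(x(t),\mu(t))\qquad(t\geq t_0).
\end{equation}
As in \cite{To23}, a solution is taken as given on the time interval
considered. For a non-increasing sequence $\mu_k>0$, the discrete-time system
is
\begin{equation}\label{eq:method}
x^{(k+1)}=x^{(k)}-s_k\nabla_x\FF(x^{(k)},\mu_k),\qquad
0<s_k\leq\frac1{L_k},\qquad L_k:=L+\frac{\alpha}{\mu_k}.
\end{equation}
This includes the stepsize $s_k=1/L_k$ of \cite{To23}.

\section{Main Results: Convergence Analysis}
Both proofs use the shifted function
\[
G(x,\mu):=\FF(x,\mu)+\beta\mu-F(x^*),
\]
which has the same gradient in $x$ as $\FF$. It is jointly continuous, being
continuous in $x$ and $\beta$-Lipschitz in $\mu$. Definition~\ref{def:smooth}
and $\nabla_\mu G\geq0$ give
\begin{equation}\label{eq:order}
F(x)-F(x^*)\leq G(x,\nu)\leq G(x,\mu)\qquad(0<\nu\leq\mu).
\end{equation}
Since $G(x^*,\mu)\leq\beta\mu$, the left inequality of \eqref{eq:basic} for
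$\phi=G(\cdot,\mu)$ and $y=x^*$ gives
\begin{equation}\label{eq:convex}
\nabla_xG(x,\mu)^\top(x^*-x)+\frac{\sigma}{2}\|x-x^*\|_2^2
\leq\beta\mu-G(x,\mu).
\end{equation}

\subsection{Continuous-Time System}
\begin{theorem}[Theorem~2 of \cite{To23}]\label{thm:flow}
Every solution of \eqref{eq:flow} satisfies, for $t>t_0$,
\[
F(x(t))-F(x^*)\leq
\frac{\frac12\|x(t_0)-x^*\|_2^2
      +\beta\int_{t_0}^t\ee^{\sigma(\tau-t_0)}\mu(\tau)\dd\tau}
     {\int_{t_0}^t\ee^{\sigma(\tau-t_0)}\dd\tau}.
\]
\end{theorem}
\begin{proof}
Fix $t$, and put $\Delta=F(x(t))-F(x^*)$, $E(\tau)=G(x(\tau),\mu(\tau))$, and
$r(\tau)=\frac12\|x(\tau)-x^*\|_2^2$. By \eqref{eq:order} and the chain rule
in $x$,
\[
E(\tau+\delta)\leq G(x(\tau+\delta),\mu(\tau))
=E(\tau)-\delta\|\dot x(\tau)\|_2^2+o(\delta)\qquad(\delta\searrow0).
\]
Thus the continuous function $E$ has a non-positive upper right derivative and
is non-increasing. Hence $E(\tau)\geq E(t)\geq\Delta$ on $[t_0,t]$ by
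\eqref{eq:order}, and \eqref{eq:convex} yields
\begin{equation}\label{eq:scalarC}
\dot r(\tau)+\sigma r(\tau)\leq\beta\mu(\tau)-E(\tau)
\leq\beta\mu(\tau)-\Delta.
\end{equation}
Multiplication by $\ee^{\sigma(\tau-t_0)}$ and integration give
\[
0\leq\ee^{\sigma(t-t_0)}r(t)\leq
r(t_0)+\int_{t_0}^t\ee^{\sigma(\tau-t_0)}(\beta\mu(\tau)-\Delta)\dd\tau,
\]
and the claim follows by solving for $\Delta$.
\end{proof}

\subsection{Discrete-Time System}
Put $\eta_k:=\prod_{l=0}^{k-1}(1-\sigma s_l)^{-1}$. These numbers are well
defined and at least $1$, because $\sigma\leq L<L_l$ implies
$0\leq\sigma s_l<1$.
\begin{theorem}[Theorem~3 of \cite{To23}]\label{thm:method}
The iterates of \eqref{eq:method} satisfy, for $k\geq1$,
\[
F(x^{(k)})-F(x^*)\leq
\frac{\frac12\|x^{(0)}-x^*\|_2^2+\beta\sum_{j=0}^{k-1}\eta_{j+1}\mu_js_j}
     {\sum_{j=0}^{k-1}\eta_{j+1}s_j}.
\]
\end{theorem}
\begin{proof}
Fix $k$, and put $\Delta=F(x^{(k)})-F(x^*)$, $E_j=G(x^{(j)},\mu_j)$,
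$r_j=\frac12\|x^{(j)}-x^*\|_2^2$, and $g_j=\nabla_xG(x^{(j)},\mu_j)$.
By \eqref{eq:order}, the right inequality of \eqref{eq:basic}, and
$L_js_j\leq1$,
\begin{equation}\label{eq:descent}
E_{j+1}\leq G(x^{(j+1)},\mu_j)\leq E_j-\frac{s_j}{2}\|g_j\|_2^2 .
\end{equation}
Hence $E_{j+1}\geq E_k\geq\Delta$ for $j<k$ by \eqref{eq:order}. Expanding the
square in $r_{j+1}$ and applying \eqref{eq:convex} and \eqref{eq:descent}
yields
\begin{equation}\label{eq:scalarD}
\frac{r_{j+1}-r_j}{s_j}+\sigma r_j
=g_j^\top(x^*-x^{(j)})+\sigma r_j+\frac{s_j}{2}\|g_j\|_2^2
\leq\beta\mu_j-E_{j+1}\leq\beta\mu_j-\Delta.
\end{equation}
Multiplication by $\eta_{j+1}s_j$ turns the left side into
$\eta_{j+1}r_{j+1}-\eta_jr_j$. Summation gives
\[
0\leq\eta_kr_k\leq r_0+\sum_{j=0}^{k-1}\eta_{j+1}s_j(\beta\mu_j-\Delta),
\]
and the claim follows by solving for $\Delta$.
\end{proof}

The convergence statements of \cite{To23} follow for both systems at once.
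\begin{corollary}
Suppose that \eqref{eq:flow} is solved on $[t_0,+\infty)$ with $\mu(t)\to0$,
or that \eqref{eq:method} is run with $\mu_k\to0$ and $\sum_ks_k=+\infty$.
Then the objective value converges to $F(x^*)$. If $\sigma>0$, the state
variable converges to $x^*$.
\end{corollary}
\begin{proof}
The denominators in the two theorems diverge, since they are at least $t-t_0$
and $\sum_{j<k}s_j$. Each bound is therefore a vanishing term plus a mean,
with divergent total weight, of the vanishing quantity $\beta\mu$, and so
tends to $0$. The last claim follows from
$(\sigma/2)\|x-x^*\|_2^2\leq F(x)-F(x^*)$.
\end{proof}

\section{Comparison with the Lyapunov-Function-Based Analysis}
\subsection{Comparison of the Proofs}
With $A_k=\sum_{j<k}\eta_{j+1}s_j$, the discrete-time proof in \cite{To23}
estimates the increments of
\[
V^{(k)}=\eta_kr_k
+A_k\bigl(\FF(x^{(k)},\mu_k)+\beta\mu_k-\FF(x^*,\mu_k)\bigr).
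\]
Three parts of that calculation are absent from the proof above.
\begin{enumerate}
\item The increment of the product of $A_k$ and the function gap is not
      expanded and regrouped. The gap is replaced by the constant $\Delta$
      before any weight is introduced, and $A_k$ arises only in the final sum.
\item The change of the reference value $\FF(x^*,\mu_k)$ is not estimated.
      Accordingly, the proof of Theorem~\ref{thm:method} does not use the
      inequality $\nabla_\mu\hh\leq0$ of Definition~\ref{def:lip}.
\item The coefficient
      $s_k[\eta_{k+1}s_k/2+A_{k+1}(L_ks_k/2-1)]$ of $\|g_k\|_2^2$ need not be
      assembled and shown to be non-positive. The gradient term in
      \eqref{eq:scalarD} is exactly the decrease guaranteed by
      \eqref{eq:descent}.
\end{enumerate}
The product and the moving reference value disappear from the continuous-time
proof in the same way. The bounds on the distance to $x^*$ obtained within the
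proofs of \cite{To23} are retained: they are the last displays of the proofs
of Theorems~\ref{thm:flow} and~\ref{thm:method}. Finally, the outer inequality
in \eqref{eq:scalarD} is that in \eqref{eq:scalarC} with $\dot r$ replaced by
a forward difference, and no discretization error remains.

\subsection{Role of the Lipschitz Continuity in the Smoothing Parameter}
The following example satisfies Definition~\ref{def:smooth} and violates both
bounds. It uses a standard fact (Theorem~10.51 of \cite{Be17}): if $p$ is
convex and $\ell$-Lipschitz and $\lambda>0$, then the Moreau envelope
$M(x)=\min_y\{p(y)+\|y-x\|_2^2/(2\lambda)\}$ is convex and
$(1/\lambda)$-smooth, and $M\leq p\leq M+\ell^2\lambda/2$. Its gradient is
$(x-y)/\lambda$, where $y$ is the minimizer.

\begin{example}\label{ex:circle}
On $\R^2$, take $f=0$ with $\sigma=L=0$, and $h(x)=\max\{\|x\|_2,-4x_1\}$, so
that $x^*=0$ and $F(x^*)=0$. Put $t_0=0$, $T=3\pi/2$, and, for $t\in\R$,
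\[
\mu(t)=3.6\,\ee^{-t/100},\quad
c(t)=(\sin t,\,1-\cos t)^\top,\quad
p_t(x)=\max\{h(x)-\mu(t),\,-\dot c(t)^\top x\}.
\]
Each $p_t$ is convex and $4$-Lipschitz, and $h-\mu(t)\leq p_t\leq h$. Let
$\hh(\cdot,\mu(t))$ be its Moreau envelope with $\lambda=\mu(t)/360$. Since
$\mu(t)$ takes every positive value exactly once, this defines an
approximation satisfying Definition~\ref{def:smooth} with
$(\alpha,\beta)=(360,46/45)$. For the initial point $x^*$, the right sides in
Theorems~\ref{thm:flow} and~\ref{thm:method} are at most $\beta\mu(0)=3.68$.

For $t\in[0,T]$, one has $\mu(t)>3.4$, $\lambda\leq0.01$, and
\[
h(c(t))+\dot c(t)^\top c(t)=\max\{\|c(t)\|_2+\sin t,\,-3\sin t\}\leq3 .
\]
As $h(x)+\dot c(t)^\top x$ is $5$-Lipschitz in $x$, it follows that
$p_t(x)=-\dot c(t)^\top x$ within distance $0.08$ of $c(t)$. For
$\|x-c(t)\|_2\leq0.04$, the minimizer in the envelope is therefore
$x+\lambda\dot c(t)$, and $\nabla_x\hh(x,\mu(t))=-\dot c(t)$. Thus $c$ solves
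\eqref{eq:flow} on $[0,T]$ with $c(0)=x^*$, but $F(c(T))=4>3.68$.

In discrete time, take $x^{(0)}=x^*$, $\mu_k=\mu(t_k)$,
$s_k=1/L_k=\mu_k/360\leq0.01$, and $t_{k+1}=t_k+s_k$. Then $t_k\to+\infty$,
since otherwise $s_k$ would be bounded away from $0$. Because
$\|\ddot c\|_2=1$,
\[
\|c(t_{k+1})-c(t_k)-s_k\dot c(t_k)\|_2\leq s_k^2/2\leq s_k/200 .
\]
By induction, $\|x^{(k)}-c(t_k)\|_2\leq t_k/200<0.024$ and
$x^{(k+1)}=x^{(k)}+s_k\dot c(t_k)$ as long as $t_k\leq T$. For the last such
$k$, one has $\|x^{(k)}-c(T)\|_2\leq0.034$, and hence
$F(x^{(k)})\geq4-4\cdot0.034>3.68$.
\end{example}

\section{Concluding Remarks}
The continuous- and discrete-time bounds of \cite{To23} were proved with
unchanged constants and without a weighted Lyapunov function. After the shift
by $\beta\mu$, the smoothed value decreases along either system and stays
above the terminal error. The classical distance estimate then applies, and
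the weights in the bounds are its integrating factors.

\end{document}
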